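\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tvec}{\operatorname{vec}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for a Rank Test\\ with High-Dimensional Matrix-Valued Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
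This paper revisits the test of Cui, Li, Li and Xue (2024) for the rank of the mean of high-dimensional random matrices. We derive the null distribution and local power of their oracle and plug-in statistics from one algebraic identity, whose remainders are controlled by Markov's inequality. The oracle theorem is obtained in full, under weaker assumptions. The plug-in theorem is false as printed, even for Gaussian white noise and a mean of norm one. We prove its conclusion under a rate condition that is necessary and sufficient in the rank-one Gaussian white noise model. In the setting of the sparse singular value decomposition (SVD) for which the theorem was designed, this condition follows from the original assumptions and relaxes their requirement on the dimensions.
\end{abstract}

\section{Introduction}

Images and similar measurements are naturally recorded as matrices, often with far more entries than there are observations. The rank of their mean measures how much structure they share. A test of this rank has to cope with the high dimension of the noise and with the unknown singular subspaces of the signal.

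For vector data, the first difficulty is well understood. \citet{BS} and \citet{CQ} tested hypotheses on means by estimating a squared Euclidean norm without bias. Their normal limits come from a martingale decomposition, as does the theorem of \citet{Hall} on degenerate U-statistics. \citet{LC} studied an unbiased estimator of the trace of the squared covariance matrix, which supplies the normalization. \citet{BF} analyzed this estimator for Gaussian and bounded data by writing it in terms of differences of observations.

For matrices of fixed size, rank tests were developed by \citet{CD} and \citet{RS}. \citet{CLLX}, henceforth CLLX, proposed a high-dimensional test that removes the contribution of the leading singular subspaces from the Chen--Qin statistic. Their main result is its asymptotic normality under the null hypothesis and local alternatives. It is stated for known subspaces in their Theorem 3 and for estimated subspaces in their Theorem 5.

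We give a short proof that treats both statistics in the same way. Each is a quadratic form in the residuals from an orthogonal projection of bounded rank. Such a projection retains so little noise that first moments dispose of it, and no variances or covariances of the estimated squared singular values are needed. A deterministic Lipschitz inequality then passes to the estimated projection, whatever its dependence on the data. The leading term and the variance estimator are handled by one fourth-moment inequality, without expanding mixed moments of higher order. The outside tools are the martingale central limit theorem and the covering bound for a sphere. No result of CLLX, and no limit theorem for high-dimensional mean tests, is used.

The argument proves Theorem 3 of CLLX at full strength. Their Theorem 5 cannot be proved exactly as printed, because it has counterexamples. We prove it with an added condition on the scales of signal and noise. That condition holds under the assumptions CLLX make for their own estimator, and a converse shows that our general rate condition cannot be weakened. We know of no proof of these theorems other than that of CLLX. The version available to us omits their appendix, so we make no line-by-line comparison with it.

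Section \ref{sec:pre} recalls the model and the statistics. Section \ref{sec:meth} states the oracle theorem, the plug-in theorem and the converse. Section \ref{sec:con} concludes, and the appendix contains the proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Background}

We observe independent, identically distributed $q\times p$ matrices
\begin{equation}\label{model}
\mX_i=\Pi^0+\mE_i,\qquad \mE_i=A\mZ_iB,\qquad i=1,\dots,n,
\end{equation}
where $q\ge p$ and the entries $z_{ab}$ of $\mZ_i$ are independent with mean 0 and variance 1. The dimensions and the nonrandom matrices $\Pi^0,A,B$ may vary with $n$. Let $\Sigma=B^\top B\otimes AA^\top$ be the covariance matrix of $\tvec(\mX_i)$, and put
\[
\tau=\sqrt{\tr(\Sigma^2)}>0 .
\]
Let $\Pi^0$ have rank $R$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. For a fixed integer $K$, the problem is to test $H_0:R\le K$ against $H_1:R>K$. The null hypothesis and the local alternatives are both covered by
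\begin{equation}\label{local}
\frac{n\sum_{r>K}\sigma_r^2}{\sqrt2\,\tau}\longrightarrow\delta\in[0,\infty),
\end{equation}
with $\delta=0$ under $H_0$.

Let $U^0$ and $V^0$ contain $K$ leading left and right singular vectors of $\Pi^0$, completed by arbitrary orthonormal columns if $R<K$. Let $\hat U$ and $\hat V$ be estimators of them with orthonormal columns. The maps
\[
PC=U^0U^{0\top}CV^0V^{0\top},\qquad \hat PC=\hat U\hat U^\top C\hat V\hat V^\top
\]
are orthogonal projections of rank $K^2$ on $\R^{q\times p}$, for the inner product $\langle C,C'\rangle=\tr(C^\top C')$. For any orthogonal projection $Q$ on this space, define
\[
D(Q)=\frac1{n-1}\sum_{i\ne j}\langle \mX_i,\mX_j-Q\mX_j\rangle .
\]
In the notation of CLLX, $D(P)=n(U_n-\sum_{k\le K}T_k)$ and $D(\hat P)=n(U_n-\sum_{k\le K}\hat T_k)$. Their oracle and plug-in statistics are therefore
\[
G_n=\frac{D(P)}{\sqrt2\,\tau},\qquad \hat G_n=\frac{D(\hat P)}{\sqrt2\,\hat S},
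\]
where we use the difference form of their estimator of $\tau^2$:
\begin{equation}\label{Shat}
\hat S^2=\binom n4^{-1}\sum_{i<j<r<s}\frac14\langle \mX_i-\mX_j,\mX_r-\mX_s\rangle^2 .
\end{equation}

Suppose that the nonzero rows and columns of $\Pi^0$ are indexed by $[k]=\{1,\dots,k\}$ and $[l]$, and let $\hat I$ and $\hat J$ index the nonzero rows of $\hat U$ and $\hat V$. The estimation error is
\[
\eta=\|\hat U\hat U^\top-U^0U^{0\top}\|_F+\|\hat V\hat V^\top-V^0V^{0\top}\|_F\le 2\sqrt{2K}.
\]
The relevant assumptions of CLLX, with their labels, are as follows.
\begin{itemize}
\item[A1.] The $z_{ab}$ are uniformly subgaussian, with a common fourth moment and with mixed moments that factor up to order eight.
\item[A4.] $p,q\to\infty$, $pq=O(n^4)$, $\tr(\Sigma^4)=o(\tau^4)$ and $\|\Sigma\|_2=o(\tau)$.
\item[A5.] $\sigma_1,\dots,\sigma_K$ are bounded away from zero and infinity.
\item[A6.] The covariance matrix of the $[k]\times[l]$ block of $\mX_1$ has bounded operator norm.
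\item[A9.] With probability tending to one, $[k]\subset\hat I$, $[l]\subset\hat J$ and $|\hat I|,|\hat J|\le\kappa_n$, where $\kappa_n=o(n)$.
\item[A10.] $\eta=o_P(\tau/n)$.
\end{itemize}
The size bounds in A9 are printed without hats, which we take to be a misprint. Our counterexamples satisfy both readings. We may assume that $\kappa_n$ is an integer in $[1,q]$.

Under \eqref{local}, Theorem 3 of CLLX asserts that A1 and A4 imply $G_n\dto N(\delta,1)$. Their Theorem 5 asserts that A1, A4, A9 and A10 imply $\hat G_n\dto N(\delta,1)$. Since the limit is continuous, these conclusions are equivalent to the uniform convergence of distribution functions stated there. Assumptions A5 and A6 belong to their Theorem 4, on the sparse SVD estimator.

\subsection{Notations}

The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. We write $\col(U)$ for the column space of $U$, $\R^I$ for the space of vectors supported on $I$, and $e_1$ for the first coordinate vector. All limits are taken as $n\to\infty$. We set
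\[
\mE_0=n^{-1/2}(\mE_1+\dots+\mE_n),
\]
so that $\tvec(\mE_i)$ has mean zero and covariance $\Sigma$ for every $0\le i\le n$.

\section{Methodology}\label{sec:meth}

Section \ref{sec:oracle} gives the basic identity and the oracle theorem. Section \ref{sec:plug} treats estimated subspaces, and Section \ref{sec:nec} shows that the resulting rate condition is sharp.

\subsection{The Oracle Statistic and Its Property}\label{sec:oracle}

Put $\Gamma_Q=\Pi^0-Q\Pi^0$ and $W_n=(n-1)^{-1}\sum_{1\le i\ne j\le n}\langle\mE_i,\mE_j\rangle$. Substituting \eqref{model} into $D(Q)$ gives
\begin{equation}\label{identity}
D(Q)=W_n+n\|\Gamma_Q\|_F^2+2\sqrt n\,\langle\Gamma_Q,\mE_0\rangle
-\frac n{n-1}\Big(\|Q\mE_0\|_F^2-\frac1n\sum_{i=1}^n\|Q\mE_i\|_F^2\Big).
\end{equation}
This uses only $Q=Q^\top=Q^2$, so it also holds when $Q$ depends on the data. The first term produces the normal limit and the second produces the shift. The last two are remainders.

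\begin{itemize}
\item[B1.] $\E z_{ab}^4\le\gamma$ for a constant $\gamma\ge3$, and $\|\Sigma\|_2=o(\tau)$.
\end{itemize}

\begin{theorem}\label{thm:oracle}
Under B1 and \eqref{local}, $G_n\dto N(\delta,1)$.
\end{theorem}

As A1 and A4 imply B1, Theorem \ref{thm:oracle} contains Theorem 3 of CLLX. It needs neither subgaussian tails nor a relation between $pq$ and $n$.

\subsection{The Plug-in Statistic and Its Property}\label{sec:plug}

The noise that an estimated projection can pick up depends on where the estimator may lie. Let $\mS$ be a finite nonrandom family of pairs $(\mU,\mV)$ of nonzero subspaces of $\R^q$ and $\R^p$, each of dimension at most $d$. Define
\[
\|C\|_{\mS}=\max u^\top Cv,\qquad \omega=\max\Var(u^\top\mE_1v),\qquad m=\omega\,(d+\log|\mS|),
\]
where both maxima run over $(\mU,\mV)\in\mS$ and unit vectors $u\in\mU$, $v\in\mV$.

\begin{itemize}
\item[B2.] $\E\exp(tz_{ab})\le\exp(K_0^2t^2/2)$ for all real $t$ and a constant $K_0$.
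\item[B3.] With probability tending to one, some $(\mU,\mV)\in\mS$ satisfies $\col(U^0)+\col(\hat U)\subset\mU$ and $\col(V^0)+\col(\hat V)\subset\mV$.
\item[B4.] $\eta^2(n\sigma_1^2+m)+\eta\,\sigma_1\sqrt{nm}=o_P(\tau)$.
\end{itemize}

\emph{Remark.} Suppose that $|\hat I|,|\hat J|\le\kappa$ with probability tending to one, where $1\le\kappa\le q$. Then B3 holds for the family of pairs $(\R^I+\col(U^0),\,\R^J+\col(V^0))$ with $1\le|I|,|J|\le\kappa$. Here $d\le\kappa+K$, $|\mS|\le(eq/\kappa)^{2\kappa}$ and $\omega\le\|\Sigma\|_2$, so
\begin{equation}\label{sparse}
m=O\big(\|\Sigma\|_2\,\kappa\log(eq/\kappa)\big).
\end{equation}

\begin{theorem}\label{thm:plug}
Under B1--B4 and \eqref{local}, $\hat G_n-G_n=o_P(1)$. Hence $\hat G_n\dto N(\delta,1)$.
\end{theorem}

The estimators in Theorem \ref{thm:plug} may be computed from the same sample as the test. In terms of the original assumptions, we obtain the following corrected form of Theorem 5 of CLLX.

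\begin{corollary}\label{cor}
Assume A1, A4, A9, A10 and \eqref{local}. Then $\hat G_n\dto N(\delta,1)$, provided that B3 holds for a family with
\begin{equation}\label{scale}
n\sigma_1^2+m=O(n)+o(\tau).
\end{equation}
Such a family exists if $\sigma_1=O(1)$, as in A5, and any one of the following holds.
\begin{itemize}
\item[(a)] $K\le R$, and with probability tending to one $\hat I\subset I_*$ and $\hat J\subset J_*$, where $I_*,J_*$ are nonrandom sets of size $O(n)$ and the covariance matrix of the $I_*\times J_*$ block of $\mX_1$ has bounded operator norm.
\item[(b)] $\|\Sigma\|_2\,\kappa_n\log(eq/\kappa_n)=O(n)+o(\tau)$.
\item[(c)] $\|\Sigma\|_2=O(1)$ and $q=O(n+\tau)$.
\end{itemize}
\end{corollary}

Case (c) includes $q=O(n)$. It also includes $p\asymp q$ when the average variance of the entries is bounded below, because $\tau\ge\tr(\Sigma)/\sqrt{pq}$.

Case (a) covers the use that CLLX make of their theorem. Their Theorem 4, whose assumptions include A5, A6 and $K\le R$, states that their sparse SVD has $\hat I\subset[k]$ and $\hat J\subset[l]$ with probability tending to one, and that $n\eta^2=O_P(k+l)$. For any estimator with these properties, Theorem \ref{thm:plug} gives more. The single pair $(\R^{[k]},\R^{[l]})$ has $m=O(k+l)$, so the left side of B4 is $O_P(k+l)$. Thus $k+l=o(\tau)$ suffices, whereas CLLX require both $k+l=o(n)$ and $n(k+l)=o(\tau^2)$. For white noise and bounded $k,l$, this replaces $pq/n\to\infty$ by $pq\to\infty$.

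\subsection{Necessity of the Rate Condition}\label{sec:nec}

Consider the null model in which $A$ and $B$ are identity matrices, the $z_{ab}$ are standard normal, $K=1$ and $\Pi^0=\sigma_1e_1e_1^\top$ with $\sigma_1>0$. Assume that $\tau=\sqrt{pq}\to\infty$. Given nonrandom sequences $h\in(0,1]$ and $\kappa\in\{2,\dots,q\}$, call an estimator \emph{$(\kappa,h)$-accurate} if $1\in\hat I\cap\hat J$, $|\hat I|,|\hat J|\le\kappa$ and $\eta\le h$ almost surely.

\begin{theorem}\label{thm:nec}
In this model, put $m_*=\kappa\log(eq/\kappa)$. Then $\hat G_n\dto N(0,1)$ for every sequence of $(\kappa,h)$-accurate estimators if and only if
\begin{equation}\label{iff}
h^2(n\sigma_1^2+m_*)+h\,\sigma_1\sqrt{nm_*}=o(\tau).
\end{equation}
\end{theorem}

In this model, therefore, Theorem \ref{thm:plug} gives the normal limit whenever the sparsity and the error bound guarantee it at all. Two choices of parameters refute the printed Theorem 5 of CLLX. In both, $\tau\sim n$, $h\to0$ and $\kappa=o(n)$, so A1, A4, A6, A9 and A10 hold for all $(\kappa,h)$-accurate estimators.

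\emph{Example 1 (growing signal).} Take $p=q=n$, $\kappa=2$ and $\sigma_1=1/h=\log n$. Then $h^2n\sigma_1^2=\tau$, and \eqref{iff} fails.

\emph{Example 2 (data-dependent support).} Take $\sigma_1=1$, $p=\lfloor n^{1/2}\rfloor$, $q=\lfloor n^{3/2}\rfloor$, $h=(\log n)^{-1/4}$ and $\kappa=\lceil nh\rceil$. Now A5 holds as well, but $h^2m_*/\tau\sim\frac12(\log n)^{1/4}$, and \eqref{iff} fails again.

Thus neither term on the left of \eqref{scale} can be omitted. The examples concern the general statement, and do not contradict its application to the sparse SVD of CLLX under A5 and A6.

\section{Conclusion}\label{sec:con}

The limit theory of the CLLX rank test follows from the identity \eqref{identity}. A fixed projection of bounded rank leaves the noise term asymptotically unchanged, and estimating the projection costs the three terms in B4. This proves the oracle theorem with four moments, and proves the plug-in theorem in a corrected form that is sharp for Gaussian white noise and a rank-one mean. We have not re-examined the separate results of CLLX on the minimum discrepancy test or on the convergence rate of the sparse SVD.

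\appendix
\section{Proofs}

\subsection{Three Lemmas on the Noise}

Write $\varepsilon_i=\tvec(\mE_i)$. Under B1, for every nonrandom vector $x$,
\begin{equation}\label{four}
\E(x^\top\varepsilon_1)^4\le\gamma\,(x^\top\Sigma x)^2,
\qquad\text{and consequently}\qquad
\E(\varepsilon_1^\top\Sigma\varepsilon_1)^2\le\gamma\tau^4 .
\end{equation}
Indeed, $x^\top\varepsilon_1=\sum c_{ab}z_{ab}$ has fourth moment $3(\sum c_{ab}^2)^2+\sum c_{ab}^4(\E z_{ab}^4-3)\le\gamma(\sum c_{ab}^2)^2$. If $\Sigma$ has eigenvalues $\lambda_r$ and orthonormal eigenvectors $f_r$, then $\varepsilon_1^\top\Sigma\varepsilon_1=\sum\lambda_r(f_r^\top\varepsilon_1)^2$. By the triangle inequality, its $L^2$ norm is at most $\sqrt\gamma\sum\lambda_r^2=\sqrt\gamma\,\tau^2$.

We use the following form of the martingale central limit theorem \citep[Corollary 3.1 and the remarks after it]{HH}. The row sums of a martingale difference array converge in distribution to $N(0,1)$ if the sum of the conditional variances tends to 1 in probability and the sum of the fourth moments tends to 0. The martingale below is the one used by \citet{Hall}, \citet{BS} and \citet{CQ}.

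\begin{lemma}\label{lem:clt}
Under B1, $W_n/(\sqrt2\,\tau)\dto N(0,1)$.
\end{lemma}

\begin{proof}
We have $W_n=\frac2{n-1}\sum_{j=1}^n\xi_j$, where the martingale differences $\xi_j=\varepsilon_j^\top(\varepsilon_1+\dots+\varepsilon_{j-1})$ have conditional variances
\[
v_j=\sum_{1\le i<j}\varepsilon_i^\top\Sigma\varepsilon_i+2\sum_{1\le i<i'<j}\varepsilon_i^\top\Sigma\varepsilon_{i'} .
\]
The summands are pairwise uncorrelated, and $\E(\varepsilon_1^\top\Sigma\varepsilon_2)^2=\tr(\Sigma^4)\le\|\Sigma\|_2^2\tau^2$. By \eqref{four}, uniformly in $j$,
\[
\E v_j=(j-1)\tau^2,\qquad \Var(v_j)\le\gamma n\tau^4+2n^2\|\Sigma\|_2^2\tau^2=o(n^2\tau^4).
\]
Put $t_n^2=\binom n2\tau^2$. Standard deviations are subadditive, so $\sum_jv_j/t_n^2\to1$ in $L^2$. Applying \eqref{four} conditionally gives $\sum_j\E\xi_j^4\le\gamma\sum_j\E v_j^2=O(n^3\tau^4)=o(t_n^4)$. Hence $\sum_j\xi_j/t_n\dto N(0,1)$. Finally, $2t_n/(n-1)\sim\sqrt2\,\tau$.
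\end{proof}

The next proof counts overlapping index sets, as in \citet{Hoeff}.

\begin{lemma}\label{lem:var}
Under B1, $\hat S/\tau\to1$ in probability.
\end{lemma}

\begin{proof}
Each summand in \eqref{Shat} is distributed as $\frac14\{(\varepsilon_1-\varepsilon_2)^\top(\varepsilon_3-\varepsilon_4)\}^2$, which has mean $\frac14\tr\{(2\Sigma)^2\}=\tau^2$. Its second moment is at most $16\,\E(\varepsilon_1^\top\varepsilon_2)^4\le16\gamma^2\tau^4$, by the triangle inequality in $L^4$ and both parts of \eqref{four}. Summands with disjoint indices are independent, and a given quadruple meets at most a fraction $16/n$ of all quadruples. Therefore $\Var(\hat S^2/\tau^2)\le256\gamma^2/n$.
\end{proof}

The last lemma is the standard net argument. It uses the fact that the unit sphere of a space of dimension at most $d$ has a $\frac14$-net of at most $9^d$ points \citep[Corollary 4.2.13]{Ver}. This is the only place where B2 is needed.

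\begin{lemma}\label{lem:net}
Under B2, $\E\|\mE_i\|_{\mS}^2\le48K_0^2\,m$ for $0\le i\le n$.
\end{lemma}

\begin{proof}
Choose such nets in $\mU$ and $\mV$ for each member of $\mS$. This gives at most $N=81^d|\mS|$ pairs $(u,v)$. Moving $u$ and $v$ to their nearest net points changes $u^\top Cv$ by at most $\frac12\|C\|_{\mS}$, so $\|C\|_{\mS}$ is at most twice the maximum over these pairs. Each $u^\top\mE_iv$ is a linear combination of the independent entries of $\mZ_1,\dots,\mZ_n$, with variance at most $\omega$. By B2 and Chernoff's bound, it exceeds $x>0$ with probability at most $\exp\{-x^2/(2K_0^2\omega)\}$. A union bound gives
\[
\mathbb P\{\|\mE_i\|_{\mS}^2>8K_0^2\omega(\log N+t)\}\le e^{-t},\qquad t>0.
\]
Integrate over $t$ and use $1+\log N\le6(d+\log|\mS|)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

Take $Q=P$ in \eqref{identity}. By \eqref{local}, the second term is $n\sum_{r>K}\sigma_r^2=\sqrt2\,\delta\tau+o(\tau)$. The third has second moment at most $4n\|\Gamma_P\|_F^2\|\Sigma\|_2=o(\tau^2)$. The fourth is $o_P(\tau)$ because
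\begin{equation}\label{proj}
\E\|P\mE_i\|_F^2\le\operatorname{rank}(P)\,\|\Sigma\|_2=o(\tau),\qquad 0\le i\le n .
\end{equation}
Thus $D(P)=W_n+\sqrt2\,\delta\tau+o_P(\tau)$, and Lemma \ref{lem:clt} applies. \qed

\medskip
\emph{Remark.} For $R>K$, the notation of CLLX also allows the oracle to use all $R$ right singular vectors in $V^0$. Then $\Gamma_P$ is unchanged and $P$ has rank $KR$, so the same proof applies for bounded $R$.

\subsection{Proof of Theorem \ref{thm:plug}}

Work on the event in B3, with the pair $(\mU,\mV)$ given there. For any matrix $C$,
\[
(\hat P-P)C=(\hat U\hat U^\top-U^0U^{0\top})\,C\,\hat V\hat V^\top+U^0U^{0\top}\,C\,(\hat V\hat V^\top-V^0V^{0\top}).
\]
The right side is unchanged if we first project the columns of $C$ onto $\mU$ and its rows onto $\mV$. The projected matrix has operator norm at most $\|C\|_{\mS}$. Hence
\begin{equation}\label{lip}
\|(\hat P-P)C\|_F\le\eta\,\|C\|_{\mS}\le\eta\,\|C\|_2 .
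\end{equation}
Put $H=(\hat P-P)\Pi^0$, so that $\Gamma_{\hat P}=\Gamma_P-H$ and $\|H\|_F\le\eta\sigma_1$. We compare \eqref{identity} at $Q=\hat P$ and at $Q=P$. The first term is the same in both.

By B4, $n\|H\|_F^2=o_P(\tau)$, while $n\|\Gamma_P\|_F^2=O(\tau)$. By the Cauchy--Schwarz inequality, the second term changes by $o_P(\tau)$.

The matrix $H$ has rank at most $2K$, with columns in $\mU$ and rows in $\mV$. Its SVD, Lemma \ref{lem:net} and B4 show that the third term changes by
\[
2\sqrt n\,|\langle H,\mE_0\rangle|\le2\sqrt{2Kn}\,\|H\|_F\|\mE_0\|_{\mS}\le\eta\sigma_1\sqrt{nm}\;O_P(1)=o_P(\tau).
\]

Finally, \eqref{lip} gives $\|\hat P\mE_i\|_F^2\le2\|P\mE_i\|_F^2+2\eta^2\|\mE_i\|_{\mS}^2$. By \eqref{proj}, Lemma \ref{lem:net} and Markov's inequality,
\[
\|\hat P\mE_0\|_F^2+\frac1n\sum_{i=1}^n\|\hat P\mE_i\|_F^2\le o_P(\tau)+\eta^2m\,O_P(1)=o_P(\tau),
\]
so the fourth term is still negligible. Hence $D(\hat P)=D(P)+o_P(\tau)$. Lemma \ref{lem:var} and Theorem \ref{thm:oracle} finish the proof. \qed

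\subsection{Proof of Corollary \ref{cor}}

Assumptions A1 and A4 give B1 and B2. Since $\eta$ is bounded, the left side of B4 is at most a constant times $\eta(n\sigma_1^2+m)$. By \eqref{scale} and A10, this is $O(n\eta)+o(\tau)=o_P(\tau)$. So Theorem \ref{thm:plug} applies.

In case (a), A9 gives $[k]\subset I_*$ and $[l]\subset J_*$ for large $n$. As $K\le R$, the columns of $U^0$ and $V^0$ are supported on $[k]$ and $[l]$. The single pair $(\R^{I_*},\R^{J_*})$ therefore satisfies B3, with $m=O(n)$. Case (b) follows from \eqref{sparse}. In case (c), put $x=\kappa_n/(n+q)\to0$. Then
\[
\kappa_n\log(eq/\kappa_n)\le(n+q)\,x\log(e/x)=o(n+\tau),
\]
so (b) holds. \qed

\subsection{Proof of Theorem \ref{thm:nec}}

Sufficiency follows from Theorem \ref{thm:plug} and \eqref{sparse}. For necessity, suppose that $\hat G_n\dto N(0,1)$ for all $(\kappa,h)$-accurate estimators.

\emph{Step 1: three candidates.} Let $w=n^{-1/2}\sum_i\mX_ie_1\sim N(\sqrt n\sigma_1e_1,I_q)$. Keep the $\kappa-1$ coordinates among $w_2,\dots,w_q$ of largest absolute value, and set all other coordinates of $w$ to zero. Write the result as $\rho a$, with $\rho>0$ and $a$ a unit vector. Put
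\[
u_\pm=\alpha e_1\pm\beta a,\qquad \beta=h/\sqrt2,\qquad \alpha=\sqrt{1-\beta^2}\ge1/\sqrt2\ge\beta .
\]
Then $\|u_\pm u_\pm^\top-e_1e_1^\top\|_F=h$. So $\hat V=e_1$, together with any $\hat U\in\{e_1,u_+,u_-\}$ chosen as a function of $w$, is $(\kappa,h)$-accurate.

Let $\hat\Omega$ be the unbiased sample covariance matrix of the vectors $\mX_ie_1$, and let $Y(u)=(u^\top w)^2-w_1^2$. Direct expansion gives
\[
D(\hat P)=D(P)-Y(\hat U)+\hat U^\top\hat\Omega\hat U-e_1^\top\hat\Omega e_1 .
\]
For Gaussian data, $\hat\Omega$ is independent of $w$. Both quadratic forms in $\hat\Omega$ are thus nonnegative with mean 1, and so are $o_P(\tau)$. By Theorem \ref{thm:oracle} and Lemma \ref{lem:var}, both $G_n$ and $G_n'=G_n-Y(\hat U)/(\sqrt2\,\tau)$ converge in distribution to $N(0,1)$.

\emph{Step 2: the perturbation must vanish.} Choose $\hat U$ to maximize $Y$ among the three candidates, so that $Y(\hat U)\ge Y(e_1)=0$. The nonnegative variable $\arctan G_n-\arctan G_n'$ has mean tending to zero, so it tends to zero in probability. As $G_n$ is tight, $Y(\hat U)=o_P(\tau)$. The same argument applies to the minimizer. Hence $\max_\pm|Y(u_\pm)|=o_P(\tau)$.

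On the other hand, $Y(u_\pm)=\beta^2(\rho^2-w_1^2)\pm2\alpha\beta w_1\rho$. Using $|\rho^2-w_1^2|\ge\frac12(\rho-|w_1|)^2$ and $2\alpha\beta-\beta^2\ge\alpha\beta\ge h/2$, we obtain
\begin{equation}\label{lower}
\max_\pm|Y(u_\pm)|=\beta^2|\rho^2-w_1^2|+2\alpha\beta|w_1|\rho\ \ge\ \tfrac14\big\{h^2(w_1^2+\rho^2)+h|w_1|\rho\big\}.
\end{equation}

\emph{Step 3: the size of $\rho$.} The maximum of $b$ independent $\chi_1^2$ variables is almost surely positive, and its ratio to $2\log b$ tends to 1 in probability. Hence, for an absolute constant $c>0$ and all $b\ge1$, it exceeds $c\log(2eb)$ with probability at least $3/4$.

Choose $\kappa-1$ disjoint groups in $\{2,\dots,q\}$, each of size $b=\lfloor(q-1)/(\kappa-1)\rfloor\ge q/(2\kappa)$. By Markov's inequality, with probability at least $1/2$, at least half of the groups contain an index $j$ with $w_j^2\ge c\log(eq/\kappa)$. On this event $\rho^2\ge cm_*/4$. Independently, $w_1\ge\sqrt n\sigma_1$ with probability $1/2$. With probability at least $1/4$, the right side of \eqref{lower} is therefore at least a fixed positive multiple of the left side of \eqref{iff}. The former is $o_P(\tau)$ and the latter is nonrandom, so \eqref{iff} follows. \qed

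\end{document}
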